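# OPTIMIZING WITH DISTRIBUTED SEPARATION ORACLES IN A SINGLE LOOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the distributed separation oracle model, the constraints of a linear program in $\mathbb{R}^d$ are divided among $s$ servers, and each separation query reaches one server. Anonymous (2026) showed that $L$-bit programs can be solved exactly with $O(sd)+L\sqrt{s}\cdot\mathrm{poly}(d)$ expected queries, and with $O(s+L\log s)$ when $d$ is constant. We give one short proof of both bounds. The algorithm is a single loop that solves no subproblems, and its analysis consists of Helly's theorem and two potential arguments. The proof gives the stronger bound $O(sd+d^4L)$, which matches the $\Omega(s+L)$ lower bound in every fixed dimension.

## 1 INTRODUCTION

A cutting-plane method needs only one violated constraint to make progress. When the constraints are stored on many machines, locating that constraint can be the dominant cost, since asking every machine multiplies the number of oracle calls by the size of the network.

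The *distributed separation oracle (DSO)* model of Anonymous (2026) isolates this cost. Server $i\in[s]$ holds a closed convex set $\mathcal C_i\subseteq\mathbb R^d$, and the task is to minimize a known linear functional $\phi$ over $\mathcal C=\bigcap_i\mathcal C_i$. A query sends a point $z$ to one server $i$. The server *accepts* if $z\in\mathcal C_i$. Otherwise it *rejects* and returns a closed half-space $H\supseteq\mathcal C_i$ with $z\notin H$. Only queries are counted.

For $L\ge1$, call a linear inequality or equation *$L$-bit* if its coefficients and constant term lie in $G_L=2^{-L}\mathbb Z\cap[-1,1]$. In the *bit-limited* model (BL-DSO), the sets $\mathcal C_i$ and the returned half-spaces are described by $L$-bit inequalities.

The known bounds for this model come from nesting Clarkson's sampling schemes (Clarkson, 1995) around an exact cutting-plane solver, which starts afresh on every sample. We ask: *can a single cutting-plane search learn which servers to query while it runs?*

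### 1.1 Our Contributions

**Exact optimization.** We show that it can, and that this simplifies the proof while improving the bound.

**Theorem 1.1.** *In the BL-DSO model, suppose that $\emptyset\ne\mathcal C\subseteq Q:=[-1,1]^d$. There is a randomized algorithm that, with probability one, outputs an exact minimizer of $\phi$ over $\mathcal C$. Its expected number of queries is $O(sd+d^4L)$.*

This implies Theorem 1.1 of Anonymous (2026) and the upper bound of their Theorem 1.2, under the same hypotheses. The remaining part of their Theorem 1.2 is the following lower bound, for which we include a condensed form of their argument.

**Theorem 1.2** (Anonymous, 2026)**.** *Suppose an algorithm finds a point of $\mathcal C$ with probability at least $3/4$ on every instance allowed in Theorem 1.1. Then it makes $\Omega(s+L)$ expected queries on some such instance.*

**Feasibility without a precision bound.** Running the same loop on a lattice also strengthens their Theorem 1.3.

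**Corollary 1.3.** *In the DSO model, suppose that $\mathcal C$ lies in the unit ball and has volume at least a known $\varepsilon>0$. A point of $\mathcal C$ can be found with $O_d(s+\log(2+1/\varepsilon))$ expected queries.*

Table 1: Query bounds. In the last row, $\alpha>0$ is any constant and $\varepsilon\le1/2$.

| Problem | Anonymous (2026) | This paper |
|---|---|---|
| Exact optimization | $O(sd)+L\sqrt s\cdot\mathrm{poly}(d)$ | $O(sd+d^4L)$ |
| Exact optimization, fixed $d$ | $O(s+L\log s)$ | $O(s+L)$, optimal |
| Feasibility, fixed $d$ | $O(s+s^\alpha\log s\log\frac1\varepsilon)$ | $O(s+\log\frac1\varepsilon)$ |

### 1.2 Technical Overview

The earlier proof has four nested layers. Clarkson's first scheme reduces the number of servers to $O_d(\sqrt s)$, and his second reduces it to $O_d(1)$. Each scheme has its own sampling lemma. A third layer lowers the affine dimension using a Diophantine bound on simplex volumes, and a fourth runs the center-of-gravity method. We replace these layers by two update rules.

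**Soft objective cuts.** After finding a feasible point, a cutting-plane method discards everything with a worse objective value. This is expensive here, because certifying feasibility takes $s$ queries. We keep weights on a finite set of candidates, and in every round we slightly discount the worse candidates without any certificate. The discount hurts the optimizer only when the query point precedes the optimizer in the objective order. Every such point violates one of $d$ fixed servers.

**Paying for mistakes with cuts.** We select servers by a bandit rule. In expectation it collects at least half as many rejections as any fixed server would have given, up to an additive $O(s)$. Frequent harmful discounts therefore force frequent rejections. Each rejection deletes an $\Omega(1/d)$ fraction of the weight, which pays for the harm if the discount is of order $1/d^2$.

Sections 2 and 3 give the statements and the algorithm. Appendix C proves them, using only the textbook facts in Appendix B. Appendix A records where the ideas come from.

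## 2 TWO CONSEQUENCES OF HELLY'S THEOREM

Write $x\prec x'$ if $(\phi(x),x_1,\dots,x_d)$ is lexicographically smaller than $(\phi(x'),x'_1,\dots,x'_d)$. This is a total order on $\mathbb R^d$, and the words *first*, *last* and *initial segment* refer to it. Lexicographically positive vectors are closed under addition and positive scaling. Hence the sets $\{x:x\prec p\}$ and $\{x:x\succ p\}$ are convex for every $p$.

Assume that $\mathcal C$ is non-empty and compact. Minimizing $\phi,x_1,\dots,x_d$ in turn shows that $\mathcal C$ has a first point $x_*$, which minimizes $\phi$. A few servers suffice to exclude all earlier points.

**Lemma 2.1** (Basis)**.** *There is a set $B\subseteq[s]$ with $|B|\le d$ such that every $z\prec x_*$ lies outside $\mathcal C_b$ for some $b\in B$.*

The second lemma is the classical centerpoint theorem. It supplies a query point whose rejection is always useful. We write $w(A)$ for the total weight of a set $A$.

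**Lemma 2.2** (Centerpoint)**.** *Let $A\subseteq\mathbb R^d$ be finite and non-empty, with positive weights $w$. There is a point $z\in\mathrm{conv}(A)$ such that $w(A\setminus H)\ge w(A)/(d+1)$ for every half-space $H$ with $z\notin H$.*

## 3 THE SINGLE-LOOP ALGORITHM

### 3.1 Choosing the Server: Finding Violations via Implicit Normalization

**The server rule.** Maintain positive scores $y_1,\dots,y_s$ with $\sum_jy_j^2=s$, all initially equal to $1$. Given a point $z$, draw server $i$ with probability proportional to $y_i(y_i+1)$ and query it at $z$. If it accepts, keep the scores. If it rejects:

- **(a)** increase $y_i$ by $1$;
- **(b)** add a common $\delta>0$ to all the reciprocals $1/y_j$, chosen to restore $\sum_jy_j^2=s$.

Such a $\delta$ exists because the sum of squares exceeds $s$ after (a) and decreases continuously to $0$ as $\delta$ grows.

**Lemma 3.1.** *Apply the server rule for a bounded number of rounds. Whether a round takes place, and its point $z$, may depend on everything that happened before its draw. Let $K$ be the number of rejections. For a fixed server $b$, let $P_b$ be the number of rounds with $z\notin\mathcal C_b$, whether or not $b$ was drawn. Then*
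$$\mathbb E[P_b]\le4s+2\,\mathbb E[K].$$

The probabilities are chosen to cancel the amount $\frac1{y_b(y_b+1)}$ by which (a) lowers $1/y_b$. Thus $1/y_b$ serves as a potential for the rounds counted by $P_b$.

### 3.2 Choosing the Point: Exact Optimization via Soft Objective Cuts

> **Algorithm 1** SoftCut
>
> **input** a finite set $X\subseteq\mathbb R^d$ containing $x_*$
>
> Set $V\leftarrow X$, give each point weight $w(x)=1$, and put $\eta=1/(36d^2)$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Let $A$ be the shortest initial segment of $V$ with $w(A)\ge w(V)/3$. Let $z$ be a centerpoint of $A$, as in Lemma 2.2.
> 2. Multiply every weight in $V\setminus A$ by $1-\eta$.
> 3. Query one server at $z$ using the server rule. If it returns a half-space $H$, set $V\leftarrow V\cap H$.
> 4. If $s$ divides $t$, query all servers at the first point of $V$. If all accept, **output** that point and stop. Otherwise ignore these answers.

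**Proposition 3.2.** *Algorithm 1 outputs $x_*$ with probability one, and makes at most $74ds+216d^2\ln|X|$ queries in expectation.*

An $L$-bit program has only $2^{O(d^2L)}$ possible vertices. Taking these as $X$ gives Theorem 1.1.

## A ADDITIONAL RELATED WORK

**Closest results.** From Anonymous (2026) we take the model, the candidate set of possible vertices, the lexicographic Helly argument of Lemma 2.1, and the lower bound. Their "light bulb" game also treats the search for a violated server as an online problem, though they use it only for feasibility. Gao et al. (1993) showed that the maximum of $s$ numbers from a finite universe $U$ can be found with $\Theta(s+\log|U|)$ unary tests in the worst case. This is the one-dimensional counterpart of Theorems 1.1 and 1.2. We know of no earlier $O_d(s+L)$ bound for $d\ge2$.

**Other routes to the earlier bounds.** Brise & Gärtner (2011) analyze streamlined forms of both of Clarkson's schemes, and Objois & Vladu (2025) derive the reweighting scheme from multiplicative weights. One can also shorten the earlier proof by solving each sampled subproblem with centerpoints of the candidate set, which removes the volume estimates. That route still needs both of Clarkson's schemes and their sampling analysis around an inner solver, and it keeps the factor $\log s$. The proof here needs neither scheme.

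**Borrowed ideas.** Lemma 2.2 is due to Rado (1946), and we give its standard proof. Basu & Oertel (2017) develop cutting-plane methods based on centerpoints of general measures, including lattice centerpoints. Discounting the candidates on one side of a quantile comes from noisy binary search (Horstein, 1963; Burnashev & Zigangirov, 1974).

The server rule is a variant of the polynomial implicitly normalized forecaster of Audibert & Bubeck (2010), and Lemma 3.1 is a regret bound of their type. We have adjusted the update so that the analysis telescopes. Our contribution is to couple this rule with soft objective cuts.

## B PRELIMINARIES

Theorem 1.1 uses only the following two facts.

**Theorem B.1** (Helly; see Matoušek, 2002)**.** *A finite family of convex sets in $\mathbb R^d$ with no common point has a subfamily of at most $d+1$ sets with no common point.*

**Fact B.2** (see Schrijver, 1986)**.** *An extreme point of a polyhedron in $\mathbb R^d$ is the unique solution of some $d$ of its defining inequalities, taken as equations.*

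## C MISSING PROOFS

### C.1 The geometric lemmas

*Proof of Lemma 2.1.* The convex sets $U=\{x:x\prec x_*\}$ and $\mathcal C_1,\dots,\mathcal C_s$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. This subfamily includes $U$, since all the other sets contain $x_*$. Let $B$ index its remaining members. □

*Proof of Lemma 2.2.* Call $A'\subseteq A$ *heavy* if $w(A\setminus A')<w(A)/(d+1)$. Any $d+1$ or fewer heavy sets share a point of $A$. By Helly's theorem, some $z$ lies in the convex hull of every heavy set, including $A$ itself. If a half-space $H$ misses $z$, then $z\notin\mathrm{conv}(A\cap H)$, so $A\cap H$ is not heavy. □

### C.2 The server rule

*Proof of Lemma 3.1.* Let $\Delta$ be the sum of all the shifts $\delta$. When (b) changes $y_j$ to $y_j'$, we have
$$y_j-y_j'=\delta\,y_jy_j'\ge\delta\,(y_j')^2 .$$
Summing over $j$ shows that (b) lowers $\sum_jy_j$ by at least $\delta s$. This sum starts at $s$, gains $K$ in total from (a), and stays positive. Hence $\Delta\le1+K/s$.

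The reciprocal $1/y_b$ starts at $1$, gains $\Delta$ in total from (b), and stays positive. Its total loss $D$ from (a) therefore satisfies
$$D\le1+\Delta\le2+K/s.$$

At each draw, the normalizing constant $Z=\sum_jy_j^2+\sum_jy_j$ is at most $2s$, by Cauchy–Schwarz. In a round with $z\notin\mathcal C_b$, the expected contribution to $D$, given the past, is
$$\frac{y_b(y_b+1)}{Z}\left(\frac1{y_b}-\frac1{y_b+1}\right)=\frac1Z\ge\frac1{2s}.$$
Summing over the rounds gives $\mathbb E[P_b]\le2s\,\mathbb E[D]\le4s+2\,\mathbb E[K]$. □

### C.3 The main loop

*Proof of Proposition 3.2.* The algorithm maintains two invariants. First, $x_*\in V$, because every returned half-space contains $\mathcal C$. Second, the weights are positive and non-increasing along $V$, because Step 2 scales down a final segment.

Any output is feasible and no later than $x_*$, so it equals $x_*$. Once $x_*$ is the first point of $V$, it stays first, and the next check in Step 4 outputs it. Let $\tau$ be the number of rounds that begin with $x_*$ not yet first. There are at most $\tau+s$ rounds in all, and so at most $2(\tau+s)$ queries.

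Fix $n$ and consider the first $T=\min\{\tau,n\}$ rounds. Call such a round *low* if $x_*\notin A$, and *high* otherwise. Let $P$ count the low rounds, and let $K$ count the rejections in Step 3 during the $T$ rounds.

**Low rounds force rejections.** In a low round, all of $A$ precedes $x_*$. By convexity $z\prec x_*$, so $z\notin\mathcal C_b$ for some $b$ in the set $B$ of Lemma 2.1. Whether $t\le T$ is determined before round $t$, so Lemma 3.1 applies. Summing it over $b\in B$ gives
$$\mathbb E[P]\le4ds+2d\,\mathbb E[K].\tag{1}$$

**The potential.** Let $\Phi=\ln\big(w(V)/w(x_*)\big)$. It starts at $\ln|X|$ and is never negative. It changes in three ways.

- In a low round, Step 2 multiplies $w(x_*)$ by $1-\eta$ and does not increase $w(V)$. So $\Phi$ rises by at most $-\ln(1-\eta)\le2\eta$.

- In a high round, $A$ has at least two points, because it contains $x_*$ and $x_*$ is not first. By minimality, $A$ without its last point weighs less than $w(V)/3$. The last point weighs no more than the first, so $w(A)<2w(V)/3$. Step 2 therefore multiplies $w(V)$ by at most $1-\eta/3$ and leaves $w(x_*)$ unchanged. So $\Phi$ falls by at least $\eta/3$.

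- Step 2 leaves the weights on $A$ unchanged, so $z$ is still a centerpoint of $A$ and $w(A)\ge w(V)/3$ still holds. A rejection in Step 3 then deletes weight at least $w(A)/(d+1)\ge w(V)/(6d)$. So $\Phi$ falls by at least $1/(6d)$.

Adding these changes gives $\frac\eta3(T-P)+\frac K{6d}\le\ln|X|+2\eta P$, and hence
$$\frac\eta3\,T+\frac K{6d}\le\ln|X|+3\eta P.\tag{2}$$

**Combining the two bounds.** Take expectations in (2) and substitute (1). Since $6d\eta=1/(6d)$, the terms in $\mathbb E[K]\le n$ cancel. We are left with
$$\mathbb E[T]\le36ds+\frac3\eta\ln|X|=36ds+108d^2\ln|X|.$$
By monotone convergence as $n\to\infty$, the same bound holds for $\mathbb E[\tau]$. Thus $\tau$ is almost surely finite, and the expected number of queries is at most $2(\mathbb E[\tau]+s)\le74ds+216d^2\ln|X|$. □

*Proof of Theorem 1.1.* Let $X$ consist of the points that are the unique solution of some system of $d$ $L$-bit equations. Then $|X|\le|G_L|^{d(d+1)}$, so $\ln|X|=O(d^2L)$.

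There are finitely many $L$-bit inequalities, so $\mathcal C$ is a polytope. All its points other than $x_*$ lie in the convex set $\{x:x\succ x_*\}$, so $x_*$ is an extreme point. Fact B.2 gives $x_*\in X$, and Proposition 3.2 applies. □

## D THE LOWER BOUND

*Proof of Theorem 1.2.* Let $M=|G_L|=2^{L+1}+1\ge5$. For $J\in[s]$ and $a\in G_L$, consider the instance in which server $J$ holds $Q\cap\{x_1=a\}$ and every other server holds $Q$. Fix the rejections as follows.

- A query outside $Q$ receives the first facet inequality of $Q$ that it violates, in some fixed ordering of the facets.
- A query $z\in Q$ to server $J$ with $z_1<a$ receives $x_1\ge g$, where $g$ is the least element of $G_L$ exceeding $z_1$. The case $z_1>a$ is symmetric.

These are valid $L$-bit answers. For fixed $J$, a given query has at most three possible answers as $a$ varies.

Suppose the algorithm makes at most $q$ expected queries on every instance. Abort it if it attempts more than $t=\lfloor4q\rfloor$ queries. By Markov's inequality it still succeeds with probability at least $1/2$. Fix its random choices so that it succeeds on at least half of the $sM$ instances above.

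For each $J$, it has at most $3^t$ possible outputs, and each is correct for at most one $a$. Hence $3^t\ge M/2>2^L$.

Now run it with every server holding $Q$. It contacts at most $t$ servers. If $J$ is not among them, its run on the instance $(J,a)$ is identical to this one, so it succeeds for at most one $a$. Hence $sM/2\le tM+s$, which gives $t\ge3s/10$. Together, the two bounds give $q=\Omega(s+L)$. □

## E FEASIBILITY WITHOUT A PRECISION BOUND

This section is not needed for Theorems 1.1 and 1.2. It uses two more classical results.

- *John's theorem* (see Matoušek, 2002): a convex body in $\mathbb R^d$ contains an ellipsoid with at least a $d^{-d}$ fraction of its volume.
- *Doignon's theorem* (Doignon, 1973): a finite family of convex sets with no common point in the lattice $\rho\mathbb Z^d$ has a subfamily of at most $2^d$ sets with no common point in that lattice.

*Proof of Corollary 1.3.* The set $\mathcal C$ contains an ellipsoid of volume at least $d^{-d}\varepsilon$, whose semi-axes are at most $1$. It therefore contains a ball of radius $r=d^{-d}\varepsilon/\kappa_d$, where $\kappa_d$ is the volume of the unit ball. With $\rho=r/\sqrt d$, the set $X=\rho\mathbb Z^d\cap Q$ meets $\mathcal C$, and $\ln|X|=O_d(\log(2+1/\varepsilon))$.

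Take $\phi=0$, let $x_*$ now be the first point of $X\cap\mathcal C$, and put $k=2^d-1$. Use Doignon's theorem in place of Helly's in Appendix C.1. Lemma 2.1 then holds for all lattice points $z\prec x_*$, with $|B|\le k$. For $A\subseteq X$, Lemma 2.2 yields a lattice point $z$, with $k+1$ in place of $d+1$.

The proof of Proposition 3.2 uses the dimension only through these two lemmas, and applies the first only at points supplied by the second. So Algorithm 1, run with lattice centerpoints and $\eta=1/(36k^2)$, outputs $x_*$ after at most $74ks+216k^2\ln|X|$ expected queries. □

## F LIMITATIONS AND FUTURE DIRECTIONS

**Computation.** Like the exact oracle algorithm of Anonymous (2026), Algorithm 1 enumerates an exponentially large candidate set. It also uses exact real arithmetic for the scores. We make no claim about its running time.

**Dependence on the dimension.** We do not claim that the factor $d^4$ is optimal.

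**Communication.** Our results concern oracle queries. We do not address the separate bit-complexity bounds of Anonymous (2026) for the coordinator and blackboard models.
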